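# Width versus Window in Differentiable Horn Programs: A Lower Bound for Monotone Latent Rule Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Mejri's LatentGamma operator represents a Horn program with $M$ atoms and $R$ rules using one hidden slot per rule and $\Theta(RM)$ parameters. We study how far this can be compressed. Our lower bounds hold for recurrent operators with non-negative real weights, non-decreasing activations, and a state that never decreases.

We prove three results. First, for $M\le R\le M^{2-\varepsilon}$ there are programs with bodies of size two such that any operator correct at all times in $[T_0,T_1]$ has $\Omega_\varepsilon(R/K)$ units, where $K=\lceil T_0/(T_1-T_0+1)\rceil$. With a loss of $\log M$, the bound extends to $R\le M^2/10$. Second, correctness on a window $[T_0,2T_0-1]$ requires weight matrices with $\Omega_\varepsilon(RM)$ entries in the first range, however large $T_0$ is. This matches Mejri's parameter count. Third, the dependence on the window is necessary. For programs with bodies of size two in which no head occurs in a body, and for $\log M\le J\le R/M\le M$, we construct a LatentGamma operator with $O((R/J)\log M)$ units that is correct at a single time $O(J)$. This construction uses auxiliary atoms and very large weights.

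## 1 INTRODUCTION

The standard way to compile a logic program into a neural network gives every rule its own hidden unit (Hölldobler and Kalinke, 1994; Garcez and Zaverucha, 1999). This looks wasteful. A unit has a real weight for every atom, yet it stores one short rule. In a recurrent network, it could also serve different rules at different times.

Mejri (2026) raises this issue for LatentGamma, a smooth monotone operator whose iterates are meant to agree with the Horn closure throughout a finite time window. His construction has $\Theta(RM)$ parameters. His counting bound is $\Omega(Rk\log M)$ bits for body size $k$, leaving a factor $M/(k\log M)$ that he attributes to differentiability. He also reports that training appears to find distributed representations, in which slots do not correspond to rules.

**The compression question.** *Can a distributed choice of weights, given any number of iterations, represent an $R$-rule program with far fewer than $R$ units?* The answer depends on how long the output must stay correct, relative to the time taken to produce it.

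**Contributions.**

- **(C1)** *Main result.* For the matching programs of Section 3, an operator of width $w$ that is correct on $[T_0,T_1]$ satisfies $wK\log w=\Omega(R)$. Under a sparsity condition the logarithm disappears (Theorem 6.1). Nothing is assumed about precision or the size of the weights.
- **(C2)** At a single instant, LatentGamma itself attains this trade-off up to logarithmic factors, in the range given in the abstract (Theorem 7.3).
- **(C3)** On windows containing $[T_0,2T_0-1]$, the lower bound on dense parameters rises to $\Omega_\varepsilon(RM)$ for $M\le R\le M^{2-\varepsilon}$, and to $\Omega(RM/\log M)$ for $M\le R\le M^2/10$ (Theorem 8.2).

## 2 RELATED WORK

**Differentiable Horn programs.** The architecture and the notion of a correctness window come from Mejri (2026). We use his definitions and the idea of his oracle assignment, but none of his theorems.

**Monotone Boolean circuits.** Bipartite matching programs compute the *semi-disjoint bilinear forms* of circuit complexity, such as Boolean convolution. For convolution of order $n$, Blum (1985) proved that $\Omega(n^{4/3})$ AND gates are needed, and Grinchuk and Sergeev (2011) that $\Omega(n^2/\log^6 n)$ OR gates are needed. Lingas (2018) treats circuits of small conjunction depth. A preprint of Paterson (2017), which we do not use, announced exact AND counts.

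These results concern Boolean gates of fan-in two. Unrolling an operator of width $w$ gives $O(w^2T_0)$ real gates of fan-in two. Even an optimal lower bound for such gates would therefore yield only $w^2T_0=\Omega(R)$.

**Monotone real computation.** Pudlák (1997) and Haken and Cook (1999) proved lower bounds for monotone real circuits of bounded fan-in. Mikulincer and Reichman (2022) proved size lower bounds for feed-forward monotone threshold networks. These models charge for every evaluation of a gate, whereas we count a recurrent unit once. Comparing minimal positive inputs with random negative inputs is an idea of Razborov (1985), and our Lemma 6.3 plays the role of his sunflower step. Lemma 5.2 is a delayed version of the comparison principle for monotone dynamical systems (Smith, 1995).

**Computation in superposition.** Hänni et al. (2024) and Adler and Shavit (2024) study the computation of many conjunctions by few neurons when few inputs are active. Here the initial facts are arbitrary.

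**Summary.** We know of no earlier lower bound linear in the number of rules that allows real states, unbounded fan-in, and unboundedly many iterations.

## 3 PRELIMINARIES

A definite Horn program $P$ on a set $\mathcal A$ of $M$ atoms is a set of rules $e\Rightarrow h$, with non-empty body $e\subseteq\mathcal A$ and head $h\in\mathcal A$. The closure $T_P^\infty(F)$ is the least superset of $F$ closed under the rules. We call $P$ *flat* if every body has size two and no head occurs in a body. One round of forward chaining computes the closure of a flat program.

**Definition 3.1 (Matching program).** Let $P$ be flat. Write $H$ for its heads, $X=\mathcal A\setminus H$, and $E_h$ for the set of bodies with head $h$. We call $P$ a *matching program* if each $E_h$ consists of pairwise disjoint pairs and no pair belongs to two sets $E_h$. Let $X_h$ be the union of the pairs in $E_h$.

**Definition 3.2 (Spread).** For an integer $d\ge3$, a matching program is *$d$-spread* if, for every $Z\subseteq X$ of size $2d$, fewer than $d$ heads satisfy $|X_h\cap Z|\ge d$.

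A function $g:2^X\to\mathbb R$ is *monotone* if it is non-decreasing under inclusion. We write $Y+x$ for $Y\cup\{x\}$. Logarithms are binary.

## 4 LATENT RULE OPERATORS

**Definition 4.1 (Operator).** A *latent rule operator* with $N$ atoms and $r$ slots is a map $\mathcal T:[0,1]^N\to[0,1]^N$ given by

$$
a_j(s)=f_j\Big(\sum_i U_{ji}s_i\Big),\qquad
\mathcal T(s)_i=G_i\Big(s_i,\ \sum_j V_{ij}a_j(s)\Big).
$$

The matrices $U,V$ are non-negative. Each $f_j:\mathbb R\to\mathbb R$ is non-decreasing. Each $G_i$ is non-decreasing in both arguments and satisfies $G_i(s,z)\ge s$. Atoms and slots are called *units*, and the *width* is $w=N+r$.

**LatentGamma.** Let $\sigma$ be the logistic sigmoid and $\chi(z)=\sigma(z)\sigma(5z)$. Mejri's operator is the case

$$
f_j(z)=\sigma(z-b_j),\qquad G_i(s,z)=s+(1-s)\chi(z-\theta_i),
$$

with $U_{ji}=\tau_j\sigma(\eta_{ji})$ and $V_{ij}=5\rho_j\operatorname{softmax}(\psi_j)_i$, where $\tau_j>0$ and $0<\rho_j<1$. We have absorbed $\tau_j$ into $b_j$. The matrices that arise are exactly those with positive entries in which every column of $V$ sums to less than $5$. There are $2rN+3r+N$ parameters.

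We allow $N\ge M$. Coordinates outside $\mathcal A$ are *auxiliary atoms* and start at zero. For $F\subseteq\mathcal A$, let $s^t(F)=\mathcal T^t(\mathbf 1_F)$.

**Definition 4.2 (Window).** For integers $1\le T_0\le T_1$, the operator is *correct for $P$ on $[T_0,T_1]$* if

$$
\{i\in\mathcal A:s_i^t(F)>1/2\}=T_P^\infty(F)
$$

for every $F\subseteq\mathcal A$ and every integer $t\in[T_0,T_1]$. Set

$$
\Delta=T_1-T_0+1,\qquad K=\lceil T_0/\Delta\rceil .
$$

The window is *doubling* if $K=1$, that is, if $T_1\ge2T_0-1$.

Mejri's window starts at the derivation depth, so for a flat program it contains the doubling window $[1,1]$. An operator whose iterates converge to the indicator of the closure is also correct on a doubling window.

## 5 STRUCTURAL PROPERTIES

Let $g_u^t(F)$ denote the value of unit $u$ at time $t$. This is $s_u^t(F)$ for an atom and $a_u(s^t(F))$ for a slot. Let $W_{uv}$ be the weight from $v$ to $u$. It is an entry of $U$ or $V$, or zero if the units are of the same kind.

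**Lemma 5.1 (Monotonicity).** *The value $g_u^t(F)$ is non-decreasing in $t$ and in $F$.*

*Proof.* We have $\mathcal T(s)\ge s$, and both $\mathcal T$ and the maps $a_j$ preserve order. ∎

Divide time into $K$ blocks of length $\Delta$. Choose a set $S_k$ of units for each block $k$, and put $S_0=\emptyset$. The *boundary forms* of this choice are the following functions of $F$:

$$
\sum_{v\notin S_k}W_{uv}\,g_v^{k\Delta-1}(F)\qquad(u\in S_k),\tag{1}
$$

$$
g_u^{(k-1)\Delta}(F)\qquad(u\text{ an atom in }S_k\setminus S_{k-1}).\tag{2}
$$

There are at most $2\sum_k|S_k|$ of them, regardless of $\Delta$. They control the chosen units up to a delay that does not accumulate between blocks.

**Lemma 5.2 (Delayed comparison).** *Suppose $\ell(F)\le\ell(F')$ for every boundary form $\ell$. Then, for every atom $u\in S_k$,*

$$
s_u^t(F)\le s_u^{t+\Delta-1}(F')\qquad\text{for }(k-1)\Delta\le t\le k\Delta .
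$$

*Proof.* We induct on $k$ and then on $t$. At $t=(k-1)\Delta$, the claim follows from the previous block if $u\in S_{k-1}$. Otherwise it follows from (2) and Lemma 5.1.

Assume the claim at a time $t<k\Delta$ in block $k$, and put $t'=t+\Delta-1$. Then $t\le k\Delta-1\le t'$. By (1) and Lemma 5.1, every $u\in S_k$ satisfies

$$
\sum_{v\notin S_k}W_{uv}g_v^t(F)\le\sum_{v\notin S_k}W_{uv}g_v^{t'}(F').\tag{3}
$$

If $u$ is a slot, its remaining inputs are atoms of $S_k$, to which the induction hypothesis applies. Hence $g_u^t(F)\le g_u^{t'}(F')$ for all slots in $S_k$.

If $u$ is an atom, its remaining inputs are these slots. Both arguments of $G_u$ are therefore at most as large at $(F,t)$ as at $(F',t')$. This proves the claim at $t+1$. ∎

## 6 MAIN RESULT: WIDTH–WINDOW THEOREM

### 6.1 Statement

**Theorem 6.1.** *There is an absolute constant $c>0$ with the following property. If a latent rule operator of width $w$ is correct on $[T_0,T_1]$ for a matching program with $R\ge1$ rules, then*

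$$
wK\log w\ge cR .
$$

*If the program is $d$-spread, then also*

$$
wK\ge cR/d^2 .
$$

**Remark 6.2 (An explicit instance).** The rules $x_i\wedge y_j\Rightarrow h_{i+j}$, for $i,j\in\mathbb Z_n$, form a matching program on $3n$ atoms. It requires width $\Omega(n^2/\log n)$ on every doubling window.

The proof shows that a unit, observed at one time, recognizes bodies of only a bounded number of heads on average. A head served by few units can then be fooled using Lemma 5.2.

### 6.2 Construction of negative inputs

Fix a head $h$. Independently for each pair in $E_h$, choose uniformly among three options: select its first atom, select its second atom, or declare the pair *live*.

Let $L_h$ be the set of live pairs. Let $Y_h$ consist of the selected atoms together with $X\setminus X_h$. Adding at most one atom of each live pair to $Y_h$ produces a set that does not derive $h$.

For a monotone function $g$ and a live pair $e=\{x,y\}\in L_h$, say that

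- $e$ *exceeds* $g$ if $g(e)>g(Y_h)$;
- $e$ *surprises* $g$ if $g(e)>\max\{g(Y_h+x),\,g(Y_h+y)\}$.

### 6.3 Key lemmas

**Lemma 6.3 (Few surprises).** *There is an absolute constant $C_0$ such that every monotone $g:2^X\to\mathbb R$ satisfies*

$$
\sum_{h\in H}\mathbb P[\text{some pair in }L_h\text{ surprises }g]\le C_0 .
$$

*Proof.* List all $R$ bodies in order of non-increasing $g$. If $e=\{x,y\}\in L_h$ surprises $g$, then neither $Y_h+x$ nor $Y_h+y$ contains an earlier body.

Let $\deg(e)$ count the earlier bodies that meet $e$. Put $\alpha=(2/3)^{1/8}$, and give $e$ the *mass* $\mu(e)=\alpha^{\deg(e)}\le1$. The mass of a set of bodies is the sum of their masses. We need two estimates.

*(a) A body $e\in E_h$ is live and surprises $g$ with probability at most $\mu(e)^2$.*

Each earlier body meeting $e$ must have its other atom outside $Y_h$. This is impossible if that atom lies outside $X_h$. Otherwise it lies in a pair of $E_h\setminus\{e\}$, and each such pair accounts for at most four bodies meeting $e$. Thus at least $\deg(e)/4$ pairs must each avoid a specified selection. The probability is at most $(2/3)^{\deg(e)/4}=\mu(e)^2$.

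*(b) Put $\gamma=(8/9)^{(1-\alpha)/6}<1$. If $\mathcal B$ is a set of bodies with $\mathcal B\cap E_h=\emptyset$, then $Y_h$ contains no member of $\mathcal B$ with probability at most $\gamma^{2\mu(\mathcal B)}$.*

Mark all bodies independently with probability $1-\alpha$. Keep the marked members of $\mathcal B$ that meet no earlier marked body. The kept bodies are pairwise disjoint, and their expected number is $(1-\alpha)\mu(\mathcal B)$. So $\mathcal B$ contains a matching at least this large. Fix one.

Each member of this matching meets at most two pairs of $E_h$, and each pair meets at most two members. We can therefore retain at least a third of the members so that no pair of $E_h$ meets two of them. The events that these bodies lie in $Y_h$ are independent. Each has probability at least $1/9$, because the body is not itself in $E_h$. This proves (b).

Now call $e\in E_h$ *early* if the members of $E_h$ preceding it have total mass less than $1$, and *late* otherwise. Let $m(e)$ be the mass of all bodies preceding $e$.

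If $e$ is early, the preceding bodies outside $E_h$ have mass at least $m(e)-1$. The geometric mean of (a) and (b) bounds its probability of surprising $g$ by

$$
\mu(e)\gamma^{m(e)-1}\le\int_{m(e)}^{m(e)+\mu(e)}\gamma^{z-2}\,dz .
$$

These intervals have disjoint interiors. Early bodies therefore contribute at most $\int_0^\infty\gamma^{z-2}dz$ in total.

Order the heads that have a late body by the position of their first late body. For the $i$-th such head $h$, the bodies outside $E_h$ before that position have mass at least $i-1$. If any late body of $h$ surprises $g$, then $Y_h$ contains none of them. By (b), this has probability at most $\gamma^{2(i-1)}$. Summing over $i$ completes the proof. ∎

**Lemma 6.4 (Few exceeding pairs).** *Suppose the program is $d$-spread. For every monotone $g$ and every outcome of the random choices, fewer than $d$ heads have $d$ or more live pairs exceeding $g$.*

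*Proof.* We may assume $|X|\ge2d$, since otherwise no head has $d$ pairs. Choose pairs $p_1,\dots,p_d\subseteq X$ successively, each maximizing $g$ among all pairs disjoint from the previous ones. Let $Z$ be their union.

Suppose $|X_h\cap Z|<d$. Then some $p_i$ misses $X_h$, so $p_i\subseteq Y_h$. Every pair $e$ disjoint from $Z$ satisfies $g(e)\le g(p_i)\le g(Y_h)$. Every exceeding pair of $E_h$ therefore meets $Z$, and there are fewer than $d$ such pairs. By Definition 3.2, fewer than $d$ heads have $|X_h\cap Z|\ge d$. ∎

The next lemma handles unbounded fan-in and arbitrary non-negative weights.

**Lemma 6.5 (Weighted sums).** *Fix $h$, $L_h$, $Y_h$ and an integer $q\ge3$. Let $\ell=\sum_j\lambda_jg_j$, with $\lambda_j\ge0$ and each $g_j$ monotone. Assume that*

1. *no live pair surprises any $g_j$;*
2. *at most $2^{q-2}$ of the $g_j$ are exceeded by $q$ or more live pairs.*

*Then, for any distinct live pairs $e_1,\dots,e_q$, there is a set $Q$ consisting of one atom from each such that*

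$$
\ell(Y_h\cup Q)\ge\min_i\ell(e_i).
$$

*Proof.* Choose $Q$ uniformly. For each $j$, sort the values $g_j(e_1),\dots,g_j(e_q)$ as $v_{j,1}\ge\dots\ge v_{j,q}$. By assumption 1, each $e_i$ has an atom $x$ with $g_j(Y_h+x)\ge g_j(e_i)$. Hence

$$
\mathbb P[g_j(Y_h\cup Q)<v_{j,i}]\le2^{-i}.
$$

For $i=q$, this probability is zero unless all $q$ pairs exceed $g_j$. By assumption 2, the event

$$
\mathcal E=\{g_j(Y_h\cup Q)\ge v_{j,q}\text{ for every }j\}
$$

has probability at least $3/4$.

For $1\le i\le q-1$ we have $\frac43\,2^{-i}\le1-i/q$. This holds at both endpoints because $q\ge3$, and between them by convexity. Consequently

$$
\mathbb P[g_j(Y_h\cup Q)\ge v_{j,i}\mid\mathcal E]\ge i/q\qquad(1\le i\le q).
$$

Conditioned on $\mathcal E$, the value $g_j(Y_h\cup Q)$ thus stochastically dominates a uniform choice among $v_{j,1},\dots,v_{j,q}$. Taking expectations and summing with weights $\lambda_j$ gives

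$$
\mathbb E[\ell(Y_h\cup Q)\mid\mathcal E]\ge\frac1q\sum_i\ell(e_i).
$$

Some $Q$ attains at least this value. ∎

### 6.4 Proof of Theorem 6.1

The *snapshots* of a unit $u$ in block $k$ are $g_u^{k\Delta-1}$ and $g_u^{k\Delta}$, viewed as monotone functions on $2^X$. They do not depend on the random choices.

For each head $h$ and block $k\le K$, let $S_{h,k}$ contain $h$ and every unit with a snapshot in block $k$ that is surprised by a pair of $L_h$. For the first assertion, put $q=\lceil\log w\rceil+2$. For the second, put $q=d$, and also include every unit with a snapshot in block $k$ that is exceeded by at least $d$ pairs of $L_h$.

We claim that, for every outcome and every head,

$$
|L_h|\le2q\sum_{k=1}^K|S_{h,k}|.\tag{4}
$$

*Lemma 6.5 applies to every boundary form of $(S_{h,k})_k$.* Each form is a non-negative combination of at most $w$ functions. In (1), and in (2) with $k\ge2$, each function is a snapshot of a unit omitted from the set for that snapshot's block. In (2) with $k=1$, the function is $\mathbf 1[u\in F]$, which is never surprised and is exceeded by at most one live pair. So assumption 1 holds. Assumption 2 holds in the first case because $w\le2^{q-2}$. In the second case, none of these functions is exceeded by $q$ live pairs.

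*Proof of (4).* Suppose (4) fails. Process the boundary forms one at a time. For a form $\ell$, take the $q$ unused live pairs with the largest values of $\ell$. Apply Lemma 6.5 to obtain a set $Q_\ell$, and mark these pairs as used.

Some live pair $e$ remains unused at the end. Put $Y=Y_h\cup\bigcup_\ell Q_\ell$. Since $e$ was available at every step,

$$
\ell(e)\le\ell(Y_h\cup Q_\ell)\le\ell(Y)
$$

for every boundary form. We have $h\in S_{h,K}$ and $(K-1)\Delta\le T_0\le K\Delta$, so Lemma 5.2 gives

$$
s_h^{T_0}(e)\le s_h^{T_1}(Y).
$$

The left side exceeds $1/2$, because $e$ derives $h$. The right side is at most $1/2$, because $Y$ contains no pair of $E_h$. This contradiction proves (4).

*Summation.* Sum (4) over the heads and take expectations. In the first case, Lemma 6.3 gives

$$
R/3\le2qK\,(|H|+2C_0w).
$$

In the second case, Lemmas 6.3 and 6.4 give

$$
R/3\le2dK\,(|H|+2C_0w+2dw).
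$$

Since $|H|\le w$ and $w\ge3$, both assertions follow. ∎

## 7 TIGHTNESS

Both constructions in this section use LatentGamma with its original constants. It is convenient to allow zero weights and *sharp* slots $f_j(z)=\mathbf 1[z>b_j]$ at first, while keeping the column sums of $V$ below $5$. Call such an operator *relaxed*.

**Lemma 7.1 (Smoothing).** *Suppose a relaxed operator is correct on $[T_0,T_1]$. Suppose that, for every $F$, no sharp slot has input equal to its threshold before time $T_1$, and no program atom equals $1/2$ during the window. Then a LatentGamma operator with the same $N$ and $r$ is correct on this window.*

*Proof.* Replace each sharp slot by $\sigma(\tau(z-b_j))$. By induction on $t\le T_1$, all states converge to their relaxed values as $\tau\to\infty$. Correctness consists of finitely many strict inequalities, so some finite $\tau$ suffices. By continuity, zero weights can then be replaced by small positive numbers. ∎

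The first construction is Mejri's oracle assignment, specialized to flat programs.

**Proposition 7.2 (One slot per rule).** *Every flat program with $R\ge1$ rules has a LatentGamma operator with $N=M$ and $r=R$ that is correct on $[1,10^5]$.*

*Proof.* Give the rule $\{x,y\}\Rightarrow h$ the sharp slot $\mathbf 1[s_x+s_y>3/2]$, connected to $h$ with weight $4.8$. Set every $\theta_i=2.4$.

We have $\chi(-2.4)<10^{-6}$, so an atom that starts at zero and receives no input stays below $0.1$ through time $10^5$. A slot's input is therefore $2$ if its body lies in $F$, and below $1.1$ otherwise. Since $\chi(2.4)>1/2$, every derived head exceeds $1/2$ from time $1$. Apply Lemma 7.1. ∎

When the window shrinks to one instant, slots can be shared.

**Theorem 7.3 (Sharing at a single instant).** *Let $P$ be flat, with $M$ atoms and at most $R$ rules, where $M\le R\le M^2$. For every integer $1\le J\le R/M$, there is a LatentGamma operator with auxiliary atoms and width $O((R/J)\log M)$ that is correct on $[T,T]$ for some $T=J+O(\log M)$.*

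The complete proof is in Appendix A. It streams $J$ batches of rules through one routing network. Although states never decrease, each batch is represented on a scale so much larger than the previous one that old contents become negligible.

For $J\ge\log M$, Theorem 7.3 gives $wT=O(R\log M)$. On the window $[T,T]$ we have $K=T$. Theorem 6.1 is therefore tight here within $O(\log M)$ for $d$-spread programs with fixed $d$, and within $O(\log^2M)$ for all matching programs in this range.

## 8 PARAMETER COMPLEXITY

Call a rule *isolated* if its atoms occur in no other rule.

**Lemma 8.1 (Hard programs).** *Let $M$ be sufficiently large and $M\le R\le M^2/10$. There is a matching program on $M$ atoms with between $R/8$ and $R$ rules, at least $\lfloor M/6\rfloor$ of them isolated. If $R\le M^{2-\varepsilon}$, where $0<\varepsilon\le1$ and $M\ge M_0(\varepsilon)$, it can be chosen $\lceil8/\varepsilon\rceil$-spread.*

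*Proof.* Put $n=\lfloor M/6\rfloor$. Keep each rule of Remark 6.2 independently with probability $p=R/(4n^2)\le1$. By Chebyshev's inequality, between $R/8$ and $R/2$ rules remain with probability tending to one. Add $n$ isolated rules on $3n$ new atoms, and pad with unused atoms.

Now let $R\le M^{2-\varepsilon}$ and $d=\lceil8/\varepsilon\rceil$. Then $p\le10M^{-\varepsilon}$ for large $M$. Fix $Z$ of size $2d$. For an original head $h$, at most $2d$ candidate bodies meet $Z$, and $|X_h\cap Z|\ge d$ requires at least $d/2$ of them to be kept. This has probability at most $4^dp^{d/2}$, independently for different heads. The added heads have $|X_h|=2<d$.

A union bound over $Z$ and over sets of $d$ heads bounds the probability that the program is not $d$-spread by

$$
M^{3d}\big(4^dp^{d/2}\big)^d=O_\varepsilon(M^{-d}).\qquad∎
$$

**Theorem 8.2 (Parameter lower bound).** *Every latent rule operator that is correct on a doubling window for the program of Lemma 8.1 satisfies*

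$$
w=\Omega(R/\log M),\qquad rN=\Omega(RM/\log M).
$$

*For the spread program with $R\le M^{2-\varepsilon}$, it satisfies*

$$
w=\Omega(\varepsilon^2R),\qquad rN=\Omega(\varepsilon^2RM).
$$

*Proof.* The width bounds follow from Theorem 6.1. For the first, note that either $w\ge R$ or $\log w\le2\log M$. Since $N\ge M$ and $rN\ge\min(r,N)\,w/2$, it remains to prove $r\ge\lfloor M/6\rfloor$.

Restrict the window to $[T_0,2T_0-1]$. For the head $h$ of an isolated rule, put

$$
z_h(F)=\sum_jV_{hj}\,g_j^{T_0-1}(F).
$$

Suppose $F\subseteq X$ derives $h$ and $F'\subseteq X$ does not. Then $z_h(F)>z_h(F')$. Otherwise Lemma 5.2, with $\Delta=T_0$ and $S_1=\{h\}$, would give $s_h^{T_0}(F)\le s_h^{2T_0-1}(F')$, contradicting correctness.

Suppose the rows of $V$ belonging to these heads satisfy a non-trivial relation $\sum_h\lambda_hV_h=0$. Let $F$ be the union of the bodies with $\lambda_h>0$, and $F'$ the union of those with $\lambda_h<0$. Then

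$$
0=\sum_h\lambda_h\big(z_h(F)-z_h(F')\big)>0,
$$

a contradiction. The rows are therefore independent, and $r\ge\lfloor M/6\rfloor$. ∎

**Corollary 8.3.** *Fix $\varepsilon>0$ and let $M\le R\le M^{2-\varepsilon}$. In the worst case over flat programs with $M$ atoms and at most $R$ rules, the least number of LatentGamma parameters giving correctness on some doubling window is $\Theta_\varepsilon(RM)$. At a single instant, $O(M^2\log^2M)$ parameters suffice.*

*Proof.* Combine Theorem 8.2 with Proposition 7.2. For the last statement, take $J=\lfloor R/M\rfloor$ in Theorem 7.3. ∎

The contrast is largest at $R=\lfloor M^2/10\rfloor$. There $O(M^2\log^2M)$ parameters suffice at one instant, while a doubling window requires $\Omega(M^3/\log M)$. The lower bounds apply to any class containing the flat programs, in particular to programs of body size at most $k$ for each $k\ge2$.

## 9 LIMITATIONS AND CONCLUSION

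**Scope of the lower bounds.** As in Mejri (2026), parameters are counted as entries of dense matrices. Theorem 8.2 does not bound the number of non-zero entries, which is only $O(R)$ in the relaxed operator of Proposition 7.2. The width bounds are unaffected by sparse storage. Our proofs do not cover signed weights or states that can decrease.

**Scope of the construction.** Theorem 7.3 concerns flat programs. Its weights come from a long sequence of limits, and we make no claim about their bit length, noise tolerance, or learnability.

**Remaining gaps.** We have shown tightness for doubling windows and for single instants, up to the stated factors, but not for every intermediate window. We also leave open whether some programs with $\Theta(M^2)$ rules of body size two require width $\Omega(M^2)$ on a doubling window.

**Conclusion.** For $M\le R\le M^{2-\varepsilon}$, one unit per rule is optimal in the worst case, up to a factor depending on $\varepsilon$, among latent rule operators whose answers last as long as they take to compute. Additional iterations and additional precision do not change this. The same smooth architecture can use far fewer units when it only has to be correct at one instant.

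## A COMPLETE PROOF OF THEOREM 7.3

Assume that $P$ has a rule, since otherwise the claim is immediate. We build a relaxed operator in stages. No stage feeds back into an earlier one, and every slot writes to one atom with weight $1$.

### A.1 Batches and routing

Split the rules of each head into *chunks* of exactly $\nu=\lceil R/M\rceil$ rules, repeating rules where necessary. There are at most $2M$ chunks. Arrange them in $J$ *batches* of $m=\lceil2M/J\rceil$ chunks, again with repetition. Then $Jm\le3M$, and each batch specifies a list of $2m\nu\le12R/J$ body atoms. Let $n$ be the least power of two that is at least $12R/J$. In particular, $n\ge M$.

We use a generalized connector (see Thompson, 1978). This is a fixed network of $\Lambda=O(\log n)$ layers of $n$ positions. Each position copies from one of two fixed positions in the previous layer, and suitable choices produce any list of $n$ input entries, with repetitions allowed.

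For completeness, the network of Beneš (1965) realizes any permutation in $2\log n-1$ such layers. Use it to move each required entry to the start of an interval whose length is that entry's multiplicity. Fill the intervals in $\log n$ doubling layers, where in layer $l=0,1,\dots$ position $p$ either keeps its entry or copies from $p-2^l$. Then permute again.

Set $T=J+\Lambda+1$. Batch $i\in\{0,\dots,J-1\}$ will occupy layer $l$ at time $i+l$.

### A.2 A clock

Introduce $T+1$ auxiliary atoms with no incoming weights and distinct rates $\kappa_u=\chi(-\theta_u)\in(0,1)$. Their values are $1-(1-\kappa_u)^t$. The function

$$
\omega(t)=-\sum_u(1-\kappa_u)^t
$$

is negative and strictly increasing.

By the Vandermonde determinant, every sequence $\beta(0),\dots,\beta(T)$ has the form $-\sum_uc_u(1-\kappa_u)^t$. For all large $B$, the weights $c_u+B$ are non-negative. Using these weights and adjusting its threshold, any slot can receive the time-dependent bias $\beta(t)+B\omega(t)$.

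### A.3 Overwriting a state

**Lemma A.1.** *Add slots with outputs $\sigma(z_j^t(F)+B\omega(t))$. Here $z_j^t(F)$ is a fixed non-negative combination of existing atoms plus an arbitrary function of $t$, and does not depend on $B$. Add an auxiliary atom $p$ with threshold $0$ and weight $1$ from each slot in a set $I_p$ of new slots. For $t<T$, put*

$$
o_t=1-(3/4)^{t+1},\qquad \delta_t=(3/4)^{t+1}e^{B\omega(t)}.
$$

*Then, for every $F$,*

$$
\frac{s_p^{t+1}(F)-o_t}{\delta_t}\longrightarrow\sum_{j\in I_p}e^{z_j^t(F)}
\qquad(B\to\infty).
$$

*Proof.* Since $\omega<0$, the input to $p$ at time $t'$ is

$$
\phi_{t'}=e^{B\omega(t')}\Big(\sum_{j\in I_p}e^{z_j^{t'}(F)}+o(1)\Big).
$$

We have $\chi(0)=1/4$ and $\chi'(0)=3/4$. Hence

$$
1-s_p^{t+1}=\prod_{t'\le t}\big(1-\chi(\phi_{t'})\big)
=(3/4)^{t+1}\Big(1-\sum_{t'\le t}\phi_{t'}\Big)+O\big(e^{2B\omega(t)}\big).
$$

As $\omega$ is strictly increasing, every term with $t'<t$ is $o(e^{B\omega(t)})$. ∎

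### A.4 Copying layers

Say that a layer of atoms *carries* bits $\xi_p(F)$ at time $t$ with error $\eta$ if there are numbers $o$ and $\delta>0$, independent of $p$ and $F$, such that

$$
|s_p^t(F)-o-\delta\,\xi_p(F)|\le\eta\delta\qquad\text{for all }p,F.
$$

Layer $0$ consists of the atoms of $P$ that are not heads, padded with auxiliary atoms to size $n$. Give them no incoming weights and a common threshold, large enough that those starting at zero stay below $1/2$ through time $T$. This layer carries $\mathbf 1[p\in F]$ with error zero at every time.

Suppose layer $l$ carries the required bits of every batch $i$ at time $i+l$, with error $\eta$. For each position in layer $l+1$, apply Lemma A.1 with two slots, one for each possible predecessor $p'$. Each slot has

$$
z^t=\lambda s_{p'}^t+\beta(t).
$$

At time $t=i+l$, let $o,\delta$ be the constants for batch $i$ in layer $l$. Set $\beta(t)=-\lambda o$ for the predecessor selected by the routing of this batch, and $\beta(t)=-A$ for the other. Set unspecified values of $\beta$ to zero.

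For the selected predecessor $p'$, the limit in Lemma A.1 is

$$
1+\lambda(s_{p'}^t-o)+O(\lambda^2)+O(e^{-A}).
$$

Choose $\lambda>0$ small, then $A$ large, then $B$ large. There are finitely many batches, positions and sets $F$, so these choices can be common to the layer. The new layer then carries the selected bits at time $t+1$, with offset $o_t+\delta_t$, scale $\delta_t\lambda\delta$, and error at most $\eta+1/(8\Lambda)$.

By induction, layer $\Lambda$ carries the body atoms of batch $i$ at time $i+\Lambda$, with error at most $1/8$.

### A.5 Evaluating chunks

Apply Lemma A.1 once more to add $m$ *accumulator* atoms, one for each chunk position in a batch. Each has $\nu$ slots, one for each rule position.

A slot reads the two positions $p,p'$ that hold its body atoms, each with weight $\lambda$. Choose its bias so that at time $t=i+\Lambda$,

$$
z^t=\lambda\big(s_p^t+s_{p'}^t-2o-\tfrac32\delta\big),
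$$

where $o,\delta$ are the constants of batch $i$ in the last layer. Then $z^t\ge\lambda\delta/4$ if the body lies in $F$, and $z^t\le-\lambda\delta/4$ otherwise.

Call a chunk *satisfied* if one of its bodies lies in $F$. This time take $\lambda$ large. The limit in Lemma A.1 is then at least $2$ for a satisfied chunk and at most $1/2$ otherwise. For large $B$, the accumulator at time $t+1$ is strictly above $o_t+\delta_t$ in the first case and strictly below it in the second.

For each of the $Jm$ chunk occurrences, add a sharp *reader* slot that compares its accumulator with $o_t+\delta_t$. As $B\to\infty$, we have $\delta_t\to0$, and the accumulator at any time $t'\le T$ tends to the strictly increasing sequence $1-(3/4)^{t'}$. For large $B$, the reader therefore outputs

- $0$ before time $t+1$;
- the truth value of its chunk at time $t+1$;
- $1$ after time $t+1$.

Its input never equals its threshold, and $t+1\le T-1$.

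### A.6 Reading the heads

Connect each reader to the head of its chunk with weight $1$. Let $n_t(F)$ count the readers of $h$ that output $1$ at time $t$. If $h\in F$, its value stays at $1$. Otherwise

$$
s_h^T(F)=1-\prod_{t<T}\big(1-\chi(n_t(F)-\theta_h)\big).
$$

If $F$ satisfies no chunk of $h$, then $n_t(F)=n_t(\emptyset)$ for all $t$. If it satisfies one, then $n_t(F)\ge n_t(\emptyset)$ for all $t$, with strict inequality at some $t<T$.

By the intermediate value theorem, choose $\theta_h$ so that $s_h^T(\emptyset)=1/2$. Then increase $\theta_h$ slightly. Now $s_h^T(F)>1/2$ when $F$ derives $h$, and $s_h^T(F)<1/2$ otherwise. The other atoms of $P$ are correct by the construction of layer $0$.

The width is

$$
O(T+n\Lambda+m\nu+Jm+M)=O\big((R/J)\log M\big).
$$

Lemma 7.1 turns this relaxed operator into the required LatentGamma operator. ∎
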